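# Short Proofs of the Sample Complexity Bounds for Exact Ranking from Noisy Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, self-contained proofs of the lower and upper bounds of Ren, Liu and Shroff for ranking $n$ items exactly from noisy pairwise comparisons with unknown gaps. The lower bound, for error probability $\delta<1/12$, follows from one change-of-measure inequality and two counting arguments. It holds for the hardest instance obtained from a given one by renaming items and reversing adjacent pairs, and its iterated-logarithm term holds outside a sparse set of gap scales. We show that the bound is false without either qualification. For the upper bound, we replace the original insertion subroutine with a stack driven by fixed-size votes. One tail estimate then gives both correctness and sample complexity, and the bound also holds in expectation.

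## 1 Introduction

### 1.1 Background and motivation

In active ranking, a learner repeatedly chooses two items and observes a random winner. It must eventually report the order of all the items, using few comparisons. Ren, Liu and Shroff [1] studied this problem when the noise differs between pairs and is unknown. They found that the cost has three sources: reaching confidence $1-\delta$, sharing the error probability among $n$ items, and not knowing the gaps.

Their lower bound passes through two auxiliary problems and relies on earlier bounds for testing a single coin. Their algorithm uses a sequential comparison routine, a tree walk with leaf counters, and two stopping rules. We show that both bounds can be proved without these tools.

### 1.2 Models and problem statement

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. Item $i$ wins a comparison against $j$ with probability $p_{i,j}=1-p_{j,i}\in[0,1]$.

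*Assumptions.* As in [1], we assume the following. **A1)** Comparisons are independent. **A2)** There is a true ranking $r_1\succ\cdots\succ r_n$. **A3)** For $i\ne j$, we have $i\succ j$ if and only if $p_{i,j}>1/2$. An *instance* is an array $(p_{i,j})$ satisfying A2 and A3.

Put $\Delta_{i,j}=|p_{i,j}-1/2|$ and $\Delta_i=\min_{j\ne i}\Delta_{i,j}$. For $k\in[n-1]$, *pair $k$* is the adjacent pair $\{r_k,r_{k+1}\}$, and $d_k$ is its gap. Let $\tilde\Delta_i$ be the smallest gap of an adjacent pair containing $i$. Strong stochastic transitivity (SST) means that $i\succ j\succ l$ implies $p_{i,l}\ge\max\{p_{i,j},p_{j,l}\}$. It gives $\tilde\Delta_i=\Delta_i$.

We write $N$ for the total number of comparisons and $N_k$ for the number made on pair $k$. For an integer $j\ge1$, *scale $j$* is the set of gaps $d$ with $e^j\le1/d<e^{j+1}$. Logarithms are natural unless a base is shown. Hidden constants are absolute unless stated otherwise.

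**Definition 1.** An algorithm is *$\delta$-correct* if, on every instance, it halts with the true ranking with probability at least $1-\delta$.

To *reverse* pair $k$ is to replace $p_{r_k,r_{k+1}}$ by $1-p_{r_k,r_{k+1}}$. The result is again an instance. It has the same gaps $\Delta_{i,j}$, and $r_k,r_{k+1}$ are transposed in its ranking.

**Definition 2.** Let $\mathcal C(\mathcal I)$ consist of the instances obtained from $\mathcal I$ by reversing a set of disjoint adjacent pairs, possibly empty, and renaming the items. For a given algorithm, let $T(\mathcal I)=\max_{\mathcal J\in\mathcal C(\mathcal I)}\mathbb E_{\mathcal J}[N]$.

### 1.3 Main results

First, we prove the generic lower bound of [1] for $\delta<1/12$ and gaps anywhere in $(0,1/2]$ (Theorem 1). It is a bound on $T(\mathcal I)$, and its $\log\log$ term excludes a sparse set of scales.

Second, we prove the upper bound $O(\sum_i\Delta_i^{-2}(\log\log\Delta_i^{-1}+\log(n/\delta)))$ under A1–A3 for $\delta<1/2$ (Theorem 4). We use a simplified version of their algorithm.

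Third, we show that the two qualifications in the lower bound are necessary (Proposition 5, which the other proofs do not use). We do not treat the separate bounds of [1] for the multinomial logit model.

## 2 Related works

Feige, Raghavan, Peleg and Upfal [2] treated noisy sorting with a known common gap. The backtracking search with chains below the leaves, and the potential that measures its progress, are theirs. Karp and Kleinberg [3] used backtracking for coins with unknown biases. From [1] we keep the outer algorithm, which attempts each insertion with decreasing guesses of the gap. Our change is to use one-sided votes, so that the height of the stack certifies the answer even when the guess is wrong.

Among later works, Lou et al. [4] prove a different upper bound, which depends only on adjacent pairs. Saad, Verzelen and Carpentier [5] use plain binary insertion in a related model, at the price of an extra factor $\log n$.

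For lower bounds, Lemma 2 is the standard inequality of Kaufmann, Cappé and Garivier [6]. The family of instances with reversed pairs comes from the proof in [1], and averaging over a hypercube is in the spirit of Assouad's method [7]. Our double count over this family replaces the reductions of [1].

The $\log\log$ term goes back to Farrell [8]. Chen and Li [9] showed that it can fail at individual gaps and proved it for most scales; see also [10]. Step 4 below is a compact version of their argument, which compares windows of stopping times under a zero-gap law.

## 3 Lower bound analysis

### 3.1 Generic lower bound for $\delta$-correct algorithms

**Theorem 1 (Lower bound for pairwise ranking).** *Let $\delta\in(0,1/12)$, and fix a $\delta$-correct algorithm and an instance $\mathcal I$.*

*(a) We have*
$$T(\mathcal I)=\Omega\Big(\sum_{i\in[n]}\tilde\Delta_i^{-2}\log\frac1\delta+H\Big),\qquad H:=\min\Big\{\sum_{i\in[n]}\tilde\Delta_i^{-2}\log\frac1{x_i}:\ x_i>0,\ \sum_{i\in[n]}x_i\le1\Big\}.\tag{1}$$

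*(b) Fix $k$ and $\gamma\in(0,1]$. Let $d_k$ vary while the ranking and the probabilities of all other pairs stay fixed. For every $K$, the inequality*
$$\mathbb E[N_k]\ge\frac{\gamma}{22}\,d_k^{-2}\log\log d_k^{-1}\tag{2}$$
*holds throughout all but at most $e^{21}+(K+1)^{21\gamma/22}=o(K^\gamma)$ of the first $K$ scales.*

*(c) If $\mathcal I$ satisfies (2) for every $k$, then*
$$T(\mathcal I)=\Omega\Big(\sum_{i\in[n]}\tilde\Delta_i^{-2}\big(\gamma\log\log\tilde\Delta_i^{-1}+\log(1/\delta)\big)+H\Big).\tag{3}$$
*Suppose also that $\delta\le Cn^{-p}$, or that $\max_{i,j}\tilde\Delta_i/\tilde\Delta_j\le Cn^{1/2-p}$, for constants $C,p>0$. Then, with a constant depending on $C$ and $p$,*
$$T(\mathcal I)=\Omega\Big(\sum_{i\in[n]}\tilde\Delta_i^{-2}\big(\gamma\log\log\tilde\Delta_i^{-1}+\log(n/\delta)\big)\Big).\tag{4}$$

**Remark.** (i) The original statement in [1] uses a plain $\Omega$ for every term. The revised arXiv version allows $o(K^\gamma)$ exceptional scales in the $\log\log$ term, through a notation $\tilde\Omega$. Two further points have to be fixed for the statement to be true. The cost cannot be that of $\mathcal I$ alone, or even that of its worst renaming. Also, the constant in (2) must depend on $\gamma$. Appendix A proves both points.

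(ii) For several gaps, $\tilde\Omega$ allows $o(K^{n-1+\gamma})$ exceptional cells of scales in the $n$ variables $\tilde\Delta_i$. This holds automatically: two of these variables always coincide, so only $O(K^{n-1})$ cells contain an instance. Part (b) gives a count that is not automatic. Fix the ranking and the non-adjacent probabilities, and for each $k$ choose one value of $d_k$ from each of the first $K$ scales. Of the resulting $K^{n-1}$ instances, at most $(n-1)K^{n-2}\cdot o(K^\gamma)$ violate (3). This counts the points of an arbitrary grid. We make no claim about whole cells in these $n-1$ variables.

(iii) The theorem also holds if $T(\mathcal I)$ is the supremum over instances with the same sequence of adjacent gaps $d_1,\dots,d_{n-1}$. Only Step 1 below changes. Treat the pairs in its set $M$ as blocks, and the other items as singleton blocks. Give every comparison between two blocks the gap $d_k$, where $r_k$ is the last item of the higher block. The adjacent gaps are unchanged, and reversing a pair in $M$ is now a renaming.

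### 3.2 Proof of the lower bound

Let $\mathrm{kl}(a,b)$ be the relative entropy between Bernoulli laws. The inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ gives
$$\mathrm{kl}(\tfrac12+d,\tfrac12)\le4d^2,\qquad \mathrm{kl}(\tfrac12+d,\tfrac12-d)\le36d^2\quad\text{for }d\le1/e.$$

**Lemma 2 (Change of measure).** *Let $P$ and $Q$ be the laws of a run of any algorithm under arrays $(p_{i,j})$ and $(q_{i,j})$, with ties allowed. Let $N_{i,j}$ count the comparisons of $\{i,j\}$, and put $D=\sum_{i<j}\mathbb E_P[N_{i,j}]\,\mathrm{kl}(p_{i,j},q_{i,j})$. Every event $E$ satisfies*
$$D\ge P(E)\log\frac1{Q(E)}-\log2.\tag{5}$$
*In particular,*
$$P(E)\ge\tfrac12\ \text{ and }\ Q(E)\le x\le\tfrac18\quad\Longrightarrow\quad D\ge\tfrac16\log\tfrac1x.\tag{6}$$

*Proof.* Record a run as its random seed followed by its outcomes, padded with blanks if there are finitely many. By the chain rule, $D$ is the relative entropy of $P$ with respect to $Q$. Data processing gives $D\ge\mathrm{kl}(P(E),Q(E))$. This implies (5), since binary entropy is at most $\log2$. For (6), use $\log2\le\frac13\log(1/x)$. ∎

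*Proof of Theorem 1.* Write $T=T(\mathcal I)$. In Steps 1–3 we may assume $T<\infty$.

**Step 1: a double count for small gaps.** Let $M\subseteq[n-1]$ index disjoint adjacent pairs with $d_k\le1/e$. For $U\subseteq M$, reverse the pairs in $U$. Let $\sigma_U$ be the new true ranking and $P_U$ the law of the run. Let $U^k$ be $U$ with the membership of $k$ toggled, and define
$$x_{U,k}=P_{U^k}(\text{output }\sigma_U).$$
Since $U\mapsto U^k$ is an involution,
$$\sum_U\sum_{k\in M}x_{U,k}=\sum_U\sum_{k\in M}P_U(\text{output }\sigma_{U^k})\le2^{|M|}\delta.$$
The inequality holds because, for each $U$, the rankings $\sigma_{U^k}$ are distinct wrong answers.

So some $U$ has $\sum_{k\in M}x_{U,k}\le\delta$. Fix this $U$ and write $x_k=x_{U,k}$. The instances for $U$ and $U^k$ differ only on pair $k$. Applying (6) to the event of outputting $\sigma_U$ gives
$$36d_k^2\,\mathbb E_U[N_k]\ge\tfrac16\log(1/x_k).$$
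Summing over $M$,
$$\sum_{k\in M}d_k^{-2}\log(1/x_k)\le216\,T,\qquad\sum_{k\in M}x_k\le\delta.\tag{7}$$

**Step 2: a bound that covers large gaps.** We show that $T=\Omega(n\log(n/\delta))$.

Changing $p_{r_k,r_{k+1}}$ to $1/4$ changes the true ranking, and the relative entropy per comparison of pair $k$ is at most $\log4$. So (6) gives $\mathbb E_{\mathcal I}[N_k]\ge\log(1/\delta)/(6\log4)$. Summing over $k$ gives $T=\Omega(n\log(1/\delta))$, which suffices for $n\le3$.

For $n\ge4$, let $Q$ make every comparison a fair coin. Some ranking is output with $Q$-probability at most $1/n!$. Rename the items of $\mathcal I$ so that this ranking is true. Since $\mathrm{kl}(\cdot,1/2)\le\log2$, (6) gives $T\log2\ge\frac16\log n!$. The two bounds together prove the claim.

**Step 3: proof of (a).** Apply (7) once to the odd and once to the even indices $k$ with $d_k\le1/e$. For the remaining indices put $x_k=\delta/n$ and use Step 2. We obtain
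$$\sum_{k}d_k^{-2}\log(1/x_k)=O(T),\qquad\sum_kx_k\le3\delta.$$
For each item $i$, choose a pair $k(i)$ that contains $i$ and has gap $\tilde\Delta_i$. Each pair is chosen at most twice, so the numbers $y_i=x_{k(i)}/(6\delta)$ sum to at most $1$. Therefore
$$H+\sum_i\tilde\Delta_i^{-2}\log\frac1{6\delta}\le\sum_i\tilde\Delta_i^{-2}\log\frac1{6\delta y_i}\le2\sum_kd_k^{-2}\log\frac1{x_k}=O(T).$$
For $\delta<1/12$ we have $\log\frac1{6\delta}\ge\frac14\log\frac1\delta$, and (1) follows.

**Step 4: proof of (b).** Let $P_d$ be the law of the run when $d_k=d$, and let $Q$ be the law when pair $k$ is a fair coin. Fix $t\ge1$. Call $d\le1/e$ *cheap* if $\mathbb E_d[N_k]\le td^{-2}$. For a cheap $d$, consider the event
$$E_d=\{d^{-2}/120<N_k\le6td^{-2}\}.$$

We first show that $P_d(E_d)\ge1/4$. Abort the algorithm whenever $N_k$ is about to exceed $d^{-2}/120$, and compare the instance with the one in which pair $k$ is reversed. For the aborted algorithm, $D\le36/120<\frac16\log8$. On the reversed instance it outputs the original ranking with probability at most $\delta<1/8$. By (6), it outputs that ranking with probability less than $1/2$ on the original instance. Hence the unmodified algorithm has $P_d(N_k\le d^{-2}/120)\le\frac12+\delta$. By Markov's inequality,
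$$P_d(E_d)\ge1-\tfrac12-\tfrac1{12}-\tfrac16=\tfrac14.$$

Between $P_d$ and $Q$ we have $D\le4t$, so (5) gives $Q(E_d)\ge e^{-16t}/16$.

Now choose one cheap $d$ from each scale that contains one. For a given value of $N_k$, the event $E_d$ confines $\log(1/d)$ to an interval of length $\frac12\log(720t)$. So at most $2+\frac12\log(720t)\le6t$ of the chosen events occur together, and their $Q$-probabilities sum to at most $6t$. The number of scales containing a cheap gap is therefore at most
$$96te^{16t}\le e^{21t}.$$
A gap in the first $K$ scales that violates (2) is cheap for $t=\max\{1,\frac\gamma{22}\log(K+1)\}$. This proves (b).

**Step 5: proof of (c).** Since $N_k\ge0$, we may replace the right side of (2) by its positive part. Summing over $k$, and using again that each pair is chosen at most twice, gives
$$T\ge\frac\gamma{44}\sum_i\tilde\Delta_i^{-2}\log\log\tilde\Delta_i^{-1}.$$
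Together with (1), this proves (3).

If $\delta\le Cn^{-p}$, then $\log n=O(\log(1/\delta))$, and (4) follows. For the other condition, put $W=\sum_i\tilde\Delta_i^{-2}$. Gibbs' inequality and the bound on the ratios give
$$H=\sum_i\tilde\Delta_i^{-2}\log(W\tilde\Delta_i^2)\ge W\log(n^{2p}/C^2).$$
So $W\log n=O(H+W\log(1/\delta))$, and (4) follows again. ∎

## 4 Algorithms and the upper bound for pairwise ranking

We insert the items one at a time. For each item we try the guesses $2^{-1},2^{-2},\dots$ for its gap until an attempt succeeds.

**Intervals.** Let $S=(s_1,\dots,s_l)$ be the current list, with $l<n$, and let $i\notin S$. Add sentinels $s_0=+\infty$ and $s_{l+1}=-\infty$, which rank above and below all items.

An *interval* is a pair of positions $(a,b)$ with $a<b$. It is a *slot* if $b=a+1$. The only child of a slot is the slot itself. Any other interval has the children $(a,c)$ and $(c,b)$, where $c=\lfloor(a+b)/2\rfloor$. Starting from the root $(0,l+1)$, every interval at depth at least $\lceil\log_2n\rceil$ is a slot.

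Call $(a,b)$ *true* if $s_a\succ i\succ s_b$, and *false* otherwise. The root is true, and every true interval has a true child, whether or not $S$ is sorted.

**Votes.** A level-$t$ *vote* on the statement $u\succ v$ makes $14\cdot4^t$ fresh comparisons of $u$ and $v$. It affirms the statement if $u$ wins at least a fraction $\frac12+2^{-t-1}$ of them. Statements involving a sentinel are decided correctly without comparisons. An interval $(a,b)$ *passes* if votes affirm both $s_a\succ i$ and $i\succ s_b$.

> **Subroutine 1: Attempt$(i,S,t)$**
>
> 1. Set $L=4\lceil\log_2(nt/\delta)\rceil$. Start a stack containing only the root.
> 2. Repeat the following step $L$ times. Test each child of the top entry with level-$t$ votes. If some child passes, push one that passes. Otherwise pop the top entry, unless it is the root.
> 3. If at least $L/2$ entries lie above the root, insert $i$ into the slot on top. Otherwise return *unsure*.

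In line 3 the top entry is a slot, because $L/4\ge\lceil\log_2n\rceil$.

**Lemma 3 (Performance of Attempt).** *The subroutine makes at most $56\cdot4^tL$ comparisons. Given any history before the call, with probability at least $1-(\delta/(nt))^4$ both of the following hold:*

1. *If it inserts $i$, it does so into a true slot.*
2. *If $2^{-t}\le\Delta_i$, it inserts $i$.*

*Proof.* Each step uses at most four votes, which gives the comparison count.

Call a vote *faulty* if it affirms a false statement, or if $2^{-t}\le\Delta_i$ and it fails to affirm a true one. Either fault needs a one-sided deviation of at least $2^{-t-1}$ from the mean. By Hoeffding's inequality, a vote is faulty with probability at most $e^{-7}<2^{-10}$.

Call a step faulty if one of its votes is. Given the past, this has probability at most $2^{-8}$. So the probability of at least $L/4$ faulty steps is at most
$$\binom L{L/4}2^{-8L/4}\le2^{-L}\le(\delta/(nt))^4.$$
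Suppose that fewer than $L/4$ steps are faulty.

For claim 1, only a faulty step can push a false interval. If $i$ is inserted, more than $L/4$ of the entries above the root are therefore true. The highest of these has depth greater than $L/4$, so it is a slot. Every entry above it is the same slot, so the top entry is true.

For claim 2, let the *score* be the number of true entries above the root minus the number of false ones. In a non-faulty step, exactly the true children pass. Such a step pushes a true child if there is one. If there is none, the top entry is false and is popped. In both cases the score rises by one. Any step lowers it by at most one, so the final score exceeds $L-2(L/4)=L/2$. Hence $i$ is inserted. ∎

> **Algorithm 2: Ranking**
>
> Start with $S=(1)$. For $i=2,\dots,n$, call Attempt$(i,S,t)$ for $t=1,2,\dots$ until $i$ is inserted. Return $S$.

**Theorem 4 (Upper bound for pairwise ranking).** *Let $\delta\in(0,1/2)$ and*
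$$B=\sum_{i\in[n]}\Delta_i^{-2}\big(\log\log\Delta_i^{-1}+\log(n/\delta)\big).$$
*On every instance, with probability at least $1-\delta$, Algorithm 2 returns the true ranking after $O(B)$ comparisons. Moreover, $\mathbb E[N]=O(B)$.*

*Proof.* The conclusions of Lemma 3 hold for all calls, except with probability at most $n\sum_{t\ge1}(\delta/(nt))^4\le\delta$. When they hold, every insertion keeps $S$ sorted, and item $i$ is inserted by level $t_i=\lceil\log_2\Delta_i^{-1}\rceil$.

The costs of the levels up to $t_i$ are bounded by a geometric sum, of order
$$4^{t_i}\log(nt_i/\delta)=O\big(\Delta_i^{-2}(\log\log\Delta_i^{-1}+\log(n/\delta))\big).$$
Here we used $\log t_i\le\log\log\Delta_i^{-1}+2$ and $\log\log\Delta_i^{-1}+\log(n/\delta)\ge1$. Summing over $i$ proves the first assertion.

For the expectation, Lemma 3 shows that level $t_i+s$ is reached with probability at most $256^{-s}$. Its cost bound is at most $8^s$ times that of level $t_i$. The later levels therefore add only a constant factor. ∎

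The quantity $B$ is the same for all members of $\mathcal C(\mathcal I)$, so Algorithm 2 has $T(\mathcal I)=O(B)$. Under SST and the hypotheses of (4), the two bounds match up to a factor depending only on $\gamma$, $C$ and $p$.

## 5 Conclusion

The lower bound comes from counting events that cannot often occur together: wrong outputs for the confidence and entropy terms, and windows of sample counts for the $\log\log$ term. The upper bound comes from the fact that a false interval enters the stack only through a rare error, whatever the guessed gap.

## References

[1] W. Ren, J. Liu and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019. Revised version: arXiv:1909.03194.

[2] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[3] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

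[4] H. Lou, T. Jin, Y. Wu, P. Xu, Q. Gu and F. Farnoud. Active ranking without strong stochastic transitivity. *NeurIPS*, 2022.

[5] E. M. Saad, N. Verzelen and A. Carpentier. Active ranking of experts based on their performances in many tasks. arXiv:2306.02628, 2023.

[6] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[7] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

[8] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[9] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[10] L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. arXiv:1608.06031, 2016.

[11] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

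## Appendix A: Further discussions

The following examples justify the form of Theorem 1. Their algorithms receive only $n$ and $\delta$ as input. Part (ii) quantifies an observation of Chen and Li [9].

**Proposition 5.** *Fix $\delta\in(0,1/12)$.*

*(i) There are a $\delta$-correct algorithm and, for each $n\ge3$, an SST instance with all adjacent gaps equal to $d=n^{-2}$, such that $\mathbb E[N]=o(nd^{-2}\log n)=o(H)$ on every renaming of the instance, as $n\to\infty$.*

*(ii) For $n=2$ there is a $\delta$-correct algorithm with the following property. For every $c>0$ there is $\gamma>0$ such that, for large $K$, we have $T(\mathcal I)<c\,d_1^{-2}\log\log d_1^{-1}$ throughout $\Omega(K^\gamma)$ of the first $K$ scales.*

*Proof.* Both algorithms check a proposed ranking $\tau$ with a mixture test in the manner of Robbins [11]. Fix weights $w_j\ge0$ with sum at most $1$, and put $\lambda_j=e^{-j-1}$. Take the consecutive pairs of $\tau$ in turn. Let $X_s=1$ if the $s$-th comparison of the pair agrees with $\tau$, and $X_s=-1$ otherwise. Compare the pair until
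$$\sum_{j\ge1}w_j\prod_s(1+\lambda_jX_s)\ge2/\delta.$$
Accept $\tau$ when all pairs have finished.

If $\tau$ is wrong, some consecutive pair has $\mathbb E[X_s]<0$. Its sum is a nonnegative supermartingale starting at a value at most $1$. By Ville's maximal inequality, $\tau$ is accepted with probability at most $\delta/2$.

If $\tau$ is right and a pair has gap $d$ in scale $j$, then $d/e\le\lambda_j\le d$, so
$$\mathbb E\log(1+\lambda_jX_s)\ge2d\lambda_j-\lambda_j^2\ge d^2/e.$$
By Wald's identity, that pair takes at most $e\,d^{-2}\log(4/(\delta w_j))$ comparisons in expectation.

Run the proposal and its check alongside Algorithm 2 with error parameter $\delta/2$. Let the procedures take turns making one comparison each, and return the first answer. The resulting algorithm is $\delta$-correct.

For (i), take $w_j=1/(j(j+1))$. In the instance, let the better item of every non-adjacent pair always win, so that SST holds. To propose $\tau$, compare all pairs in rounds until at least $n-1$ pairs have shown both outcomes. If these pairs form a path through all items, orient it by comparing its two ends. Otherwise propose any ranking. On every renaming of the instance, this finds the true ranking in $O(\log n)$ expected rounds. Hence
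$$\mathbb E[N]=O\big(n^2\log n+nd^{-2}(\log(1/\delta)+\log\log n)\big)=o(nd^{-2}\log n).$$

For (ii), run one check for each of the two rankings. Only one of them is wrong, so the algorithm remains $\delta$-correct. Take
$$w_j=\sum_{l,m\ge1:\ l^m=j}2^{-m-1}l^{-2}.$$
These weights sum to $\pi^2/12<1$. In scale $j=l^m$, the expected cost is
$$O\big(d_1^{-2}(\log(1/\delta)+m+m^{-1}\log j)\big),$$
and $\log j\le\log\log d_1^{-1}$. Given $c$, fix $m$ large enough. The cost is then below $c\,d_1^{-2}\log\log d_1^{-1}$ for all large $l$. This accounts for $K^{1/m}-O(1)$ of the first $K$ scales, so $\gamma=1/m$ works. ∎
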